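# An exponential damping threshold for the global convergence of a full-step Levenberg-Marquardt method for P-matrix complementarity problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The Levenberg-Marquardt method of Song and Gao for $\min\{F(x),Z(x)\}=0$ has no line search and never rejects a step. We ask how much damping makes such an iteration converge from every starting point. For a linear complementarity problem with a P-matrix $A$, let $L$ and $1/c$ be the largest norms of $I-D+DA$ and of its inverse over diagonal $0\le D\le I$, and let $\kappa=L/c$. We prove that every constant parameter $\lambda\ge e^{60\kappa}L^2$ gives global linear convergence, in every dimension. The exponential cannot be avoided: for every large $\lambda$ there is a problem with a triangular P-matrix, of dimension depending on $\lambda$, for which $L=O(1)$, $\kappa=O(\log\lambda)$, and the iteration has an attracting cycle. The upper bound extends to nonsmooth $F$ and $Z$ that are Lipschitzian and nearly convex and have uniformly nonsingular averaged generalized Jacobians. If such data are semismooth at the solution, the Song-Gao method converges globally and superlinearly once the lower bound on its multiplier is large enough.

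**KEYWORDS:** nonsmooth equations, minimum function, global convergence, cycling

**MSC2010:** 90C33, 65K15

## INTRODUCTION

Given locally Lipschitzian maps $F=(f_1,\dots,f_n)$ and $Z=(z_1,\dots,z_n)$ on $\mathbb R^n$, consider the complementarity problem

$$F(x)\ge0,\quad Z(x)\ge0,\quad F(x)^{\mathrm T}Z(x)=0.\tag{1}$$

Its solutions are the zeros of the componentwise minimum $G=\min\{F,Z\}$. Song and Gao [1] proposed the Levenberg-Marquardt (LM) iteration

$$x_{k+1}=x_k+d_k,\qquad d_k=-(\xi_k^{\mathrm T}\xi_k+\lambda_kI)^{-1}\xi_k^{\mathrm T}G(x_k),\qquad \xi_k\in V(x_k),\tag{2}$$

where the $i$th row of a matrix in $V(x)$ is a subgradient of the smaller of $f_i$ and $z_i$. They take $\lambda_k=\mu_k\|G(x_k)\|^2$ and adjust $\mu_k$ between two bounds $m$ and $M$ by a ratio test. Unlike a trust region method, their method takes the step whatever the test says. Their analysis is local.

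It is not clear that damping alone can give global convergence. The function $\|G\|^2$ has kinks, at which $d_k$ can point uphill however large $\lambda_k$ is. For $\lambda_k=0$, (2) is the Newton-min method, which Ben Gharbia and Gilbert [2] showed can cycle on a linear complementarity problem (LCP) with a P-matrix. Existing globalizations enforce descent. In Refs. 3, 4 this is done with a smooth merit function. In Refs. 5, 6 the minimum function is kept, and the subproblems are harder than linear systems.

For large $\lambda_k$, (2) is close to a subgradient method with short steps. Asymptotic results for such methods on a fixed tame function are given in Refs. 7–9, and finite-time rates for semialgebraic functions in Ref. 10. These results suggest that enough damping will work on each fixed problem, but their constants depend on the individual function through compactness or a stratification. We know of no earlier bound in terms of a condition number alone.

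We determine the order of the damping that is needed. For P-matrix LCPs of arbitrary dimension and condition number at most $\kappa$, the threshold for $\lambda/L^2$ is $e^{\Theta(\kappa)}$ (Corollary 1). For a nonsingular linear system, by comparison, every $\lambda$ works. The upper bound (Theorem 1) also covers nonsmooth data under the Lipschitz, regularity and near-convexity assumptions B₁–B₃ below, and leads to global results for the method of Ref. 1 (Theorem 2). The lower bound (Theorem 3) shows that cycling survives exponentially large damping.

## PRELIMINARIES

Norms are Euclidean or spectral. For a vector $v$, both $|v|$ and $v_-=\max\{-v,0\}$ are taken componentwise. The B-differential $\partial_Bf(x)$ is the set of limits of gradients of $f$ at points tending to $x$.

A *selection* is a map $H$ with $H_i\in\{f_i,z_i\}$ for each $i$. Let $\mathcal JH(x)$ be the set of matrices whose $i$th row lies in $\partial_BH_i(x)$ for each $i$. The set of Ref. 1 is $V(x)=\mathcal JH(x)$, where $H_i=f_i$ if $f_i(x)\le z_i(x)$ and $H_i=z_i$ otherwise.

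We use three known facts.

(i) If $f$ is semismooth at $x^*$, then $f(x)-f(x^*)-v^{\mathrm T}(x-x^*)=o(\|x-x^*\|)$, uniformly over $v\in\partial_Bf(x)$. For strongly semismooth $f$ the remainder is $O(\|x-x^*\|^2)$ [11].

(ii) A local homeomorphism $G:\mathbb R^n\to\mathbb R^n$ with $\liminf_{y\to x}\|G(y)-G(x)\|/\|y-x\|\ge c>0$ at every $x$ is a homeomorphism onto $\mathbb R^n$ [12].

(iii) A matrix $A$ is a P-matrix, meaning that its principal minors are positive, if and only if $I-D+DA$ is nonsingular for all diagonal $D$ with entries in $[0,1]$ [13].

The LCP is (1) with $F(x)=Ax+b$ and $Z(x)=x$. For a P-matrix $A$ we put

$$L=\max_D\|I-D+DA\|,\qquad \frac1c=\max_D\|(I-D+DA)^{-1}\|,\qquad \kappa=\frac Lc.\tag{3}$$

The number $1/c$ is the error bound constant of Chen and Xiang [14].

For $\lambda_k>0$, the step in (2) is characterized by

$$\lambda_kd_k+\xi_k^{\mathrm T}w_k=0,\qquad w_k=G(x_k)+\xi_kd_k.\tag{4}$$

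The singular value decomposition of $\xi_k$ gives

$$\|w_k\|\le\|G(x_k)\|,\qquad \|d_k\|\le\frac{\|G(x_k)\|}{2\sqrt{\lambda_k}}.\tag{5}$$

## ALGORITHM AND CONVERGENCE ANALYSIS

We first state the method of Ref. 1 with zero tolerance. We omit the restriction $m<1$ made there, since $\mu_k$ depends on the units of $x$.

**Algorithm 1**

Step 1: Choose $x_0\in\mathbb R^n$ and $0<m\le\mu_0\le M$. Put $k=0$.

Step 2: Stop if $G(x_k)=0$. Otherwise put $\lambda_k=\mu_k\|G(x_k)\|^2$ and obtain $x_{k+1}$ from (2).

Step 3: Compute $r_k=(\|G(x_k)\|^2-\|G(x_{k+1})\|^2)/(\|G(x_k)\|^2-\|w_k\|^2)$.

Step 4: Let $\mu_{k+1}$ be $\min\{4\mu_k,M\}$ if $r_k<\frac14$, $\max\{\mu_k/4,m\}$ if $r_k>\frac34$, and $\mu_k$ otherwise. Increase $k$ by one and return to Step 2.

Our assumptions involve constants $0<c\le L$ and a radius $R\in(0,\infty]$. We write $\kappa=L/c$ and $\eta_0=c^2/(1000L)$.

(B₁) $\|\xi\|\le L$ for every selection $H$, every $x$ and every $\xi\in\mathcal JH(x)$.

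(B₂) For every $x$, each matrix in $\operatorname{conv}\bigcup_{\|y-x\|\le R}V(y)$ has smallest singular value at least $c$.

(B₃) For every selection $H$, all $x,y$ with $\|y-x\|\le R$, and every $\xi\in\mathcal JH(x)$,
$$\|(H(y)-H(x)-\xi(y-x))_-\|\le\eta_0\|y-x\|.$$

**Remark 1** B₃ is automatic when all $f_i$ and $z_i$ are convex. A P-matrix LCP satisfies B₁–B₃ with $R=\infty$ and the constants (3). The assumptions also hold when $Z(x)=x$ and $F$ is a uniform P-function with a bounded, uniformly continuous Jacobian. In that case the Jacobians lie in a compact set of P-matrices, so (iii) provides $c$ and uniform continuity provides $R$.

**Lemma 1** *Let B₁ and B₂ hold. Then $G$ and $Q=\max\{F,Z\}$ are $L$-Lipschitzian, $G$ has exactly one zero $x^*$, and $\|G(x)\|\ge c\|x-x^*\|$ for all $x$.*

*Proof:* At almost every $x$, all $f_i,z_i$ are differentiable and $\nabla f_i(x)=\nabla z_i(x)$ whenever $f_i(x)=z_i(x)$. At such a point the Jacobian of $G$ lies in $V(x)$, and that of $Q$ is one of the matrices in B₁. Integrating along almost every segment and using continuity, we obtain the Lipschitz bounds, and also $\|G(y)-G(x)\|\ge c\|y-x\|$ for $\|y-x\|<R$. By invariance of domain $G$ is a local homeomorphism, so (ii) applies. The inverse of $G$ is locally, and hence globally, $1/c$-Lipschitzian. □

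The next lemma bounds the linearization error of $w^{\mathrm T}G$ by that of a nearly convex function. This is the idea of a control function from the theory of delta-convex maps [15].

**Lemma 2** *Let B₁ and B₃ hold, let $\|w\|=1$, and put $\ell=w^{\mathrm T}G$ and $u=|w|^{\mathrm T}(G+2Q)$. For every $x$ and $\xi\in V(x)$ there is a vector $a$ with $\|a\|\le3L$ such that, for $\|y-x\|\le R$,*

$$|\ell(y)-\ell(x)-w^{\mathrm T}\xi(y-x)|\le u(y)-u(x)-a^{\mathrm T}(y-x)+6\eta_0\|y-x\|.$$

*Proof:* Let $H$ be the selection that defines $V(x)$, let $H'=F+Z-H$, and take $\xi'\in\mathcal JH'(x)$. Put

$$\begin{aligned}E&=H(y)-H(x)-\xi(y-x),& E'&=H'(y)-H'(x)-\xi'(y-x),\\ \Delta&=G(y)-G(x)-\xi(y-x),& \Delta'&=Q(y)-Q(x)-\xi'(y-x).\end{aligned}$$

Since $G+Q=H+H'$, we have $\Delta+\Delta'=E+E'$. Since $Q\ge H'$ with equality at $x$, we have $\Delta'\ge E'$. The identity $|v|=v+2v_-$ now gives

$$|\Delta|\le|\Delta+\Delta'|+|\Delta'|\le\Delta+2\Delta'+2E_-+4E'_-.$$

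Multiply by $|w|^{\mathrm T}$, use B₃, and take $a=(\xi+2\xi')^{\mathrm T}|w|$. □

The main estimate gives descent over a long stretch of a path although single steps may go uphill. It uses the square summability over scales of the second differences of a Lipschitz path, a familiar principle in quantitative differentiation [16].

**Lemma 3** *Let $N,h>0$, $\eta\ge0$ and $0<\gamma\le1$. Let $g,a:[0,N]\to\mathbb R^n$ be measurable with $\|g\|\le2$ and $\|a\|\le3$, and let $x(t)=x(0)-\int_0^tg$. Let $\ell,u:[0,N]\to\mathbb R$ have Lipschitz constants $2$ and $6$. Suppose that, for all $s,t\in[0,N]$,*

$$\begin{aligned}&|\ell(s)-\ell(t)-g(t)^{\mathrm T}(x(s)-x(t))|\\&\qquad\le u(s)-u(t)-a(t)^{\mathrm T}(x(s)-x(t))+h+\eta|s-t|.\end{aligned}\tag{6}$$

*If $\|x(N)-x(0)\|\ge\gamma N$, $\eta\le\gamma^2/24$ and $h\le Ne^{-43/\gamma}$, then $\ell(N)-\ell(0)\le-\gamma^2N/4$.*

*Proof:* Put $\sigma=(\ell(N)-\ell(0))/N$ and suppose that $\sigma>-\gamma^2/4$. Extend $g$, $a$ and the derivatives of $\ell$ and $u$ periodically. This extends $x,\ell,u$ to $\mathbb R$ with the same Lipschitz constants. For $T>0$ define the $N$-periodic function

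$$\begin{aligned}D_T(t)={}&\ell(t+T)-\ell(t)-g(t)^{\mathrm T}(x(t+T)-x(t))\\&-[u(t+T)+u(t-T)-2u(t)]+a(t)^{\mathrm T}[x(t+T)+x(t-T)-2x(t)].\end{aligned}$$

Let $T\le t\le N-T$. Use (6) with $s=t+T$, and the nonnegativity of its right side with $s=t-T$. This gives $D_T(t)\le2h+2\eta T$. For every $t$ we also have $|D_T(t)|\le30T$. Hence the mean of $D_T$ over a period is at most $2h+2\eta T+60T^2/N$.

Let $\hat g_\omega,\hat a_\omega$, for $\omega\in(2\pi/N)\mathbb Z$, be the Fourier coefficients of $g$ and $a$. The mean of $\ell(t+T)-\ell(t)$ is $\sigma T$, and the second difference of $u$ has mean zero. The second difference of $x$ has mean zero and, for $\omega\ne0$, Fourier coefficients $-2i\hat g_\omega(1-\cos\omega T)/\omega$. Parseval's identity gives

$$\sigma T+\sum_\omega\|\hat g_\omega\|^2\frac{\sin\omega T}{\omega}\le2\sum_{\omega\ne0}\|\hat a_\omega\|\|\hat g_\omega\|\frac{1-\cos\omega T}{|\omega|}+2h+2\eta T+\frac{60T^2}N,$$

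where $\sin(\omega T)/\omega$ means $T$ for $\omega=0$. Multiply by $\theta^2e^{-\theta T}$, where $\theta>0$, and integrate over $T>0$:

$$\sigma+\sum_\omega\frac{\theta^2\|\hat g_\omega\|^2}{\theta^2+\omega^2}\le2\sum_\omega\frac{\theta|\omega|\,\|\hat a_\omega\|\|\hat g_\omega\|}{\theta^2+\omega^2}+2h\theta+2\eta+\frac{120}{\theta N}.\tag{7}$$

Put $\theta_0=1440/(\gamma^2N)$ and $\theta_1=\gamma^2/(24h)$. Then

$$\frac{\theta_1}{\theta_0}\ge\frac{\gamma^4e^{43/\gamma}}{34560}>e^{28/\gamma},\tag{8}$$

and for $\theta\in[\theta_0,\theta_1]$ each of the last three terms of (7) is at most $\gamma^2/12$. Define

$$W(\theta)=\sum_\omega\frac{\theta\|\hat g_\omega\|^2}{\theta+|\omega|},\qquad S(\theta)=\sum_\omega\frac{\theta|\omega|\,\|\hat g_\omega\|^2}{(\theta+|\omega|)^2},\qquad P(\theta)=\sum_\omega\frac{\theta|\omega|\,\|\hat a_\omega\|^2}{(\theta+|\omega|)^2}.$$

We have $W\ge\|\hat g_0\|^2\ge\gamma^2$ and $S=\theta W'$. Together with $\int_0^\infty|\omega|(\theta+|\omega|)^{-2}d\theta=1$ for $\omega\neq0$, this yields

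$$\int_0^\infty S\,\frac{d\theta}\theta\le4,\qquad\int_0^\infty P\,\frac{d\theta}\theta\le9,\qquad\int_0^\infty\frac S{W^2}\,\frac{d\theta}\theta\le\frac1{\gamma^2}.\tag{9}$$

The sum on the left of (7) is at least $W-S$. The first term on the right is at most $4\sqrt{PS}$, because $(\theta+|\omega|)^2\le2(\theta^2+\omega^2)$. Thus $W-S\le4\sqrt{PS}+\gamma^2/2$ on $[\theta_0,\theta_1]$, and so

$$\frac12\le(\sqrt S+4\sqrt P)\,\frac{\sqrt S}{W}.$$

Integrate over $[\theta_0,\theta_1]$ with respect to $d\theta/\theta$. The Cauchy-Schwarz inequality and (9) give $\frac12\log(\theta_1/\theta_0)\le14/\gamma$, which contradicts (8). □

**Theorem 1** *Let B₁–B₃ hold, and let $x_0,\dots,x_k$ be generated by (2) from any $x_0$, with*

$$\lambda_j\ge e^{60\kappa}L\max\{L,\|G(x_j)\|/R\},\qquad0\le j<k.\tag{10}$$

*Then*

$$\|G(x_k)\|\le2\|G(x_0)\|\exp\Big(-\frac{c^2}6\sum_{j<k}\frac1{\lambda_j}\Big).\tag{11}$$

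*In particular, for a P-matrix LCP and a constant parameter $\lambda\ge e^{60\kappa}L^2$,*
$$\|x_k-x^*\|\le2\kappa\, e^{-c^2k/(6\lambda)}\|x_0-x^*\|.$$

*Proof:* A zero of $G$ is a fixed point of (2), so assume $G(x_0)\ne0$. The statement is invariant under rescaling $x$ and the pair $(F,Z)$, with the corresponding rescaling of the $\lambda_j$. We may therefore take $L=1$ and $\|G(x_0)\|=1$, so that $c=1/\kappa$. Put

$$w=G(x_0),\qquad t_j=\sum_{i<j}\frac1{\lambda_i},\qquad N_0=\frac{c^2\min\{1,R\}}{1000},\qquad h_0=2e^{-60\kappa}\min\{1,R\}.$$

By (4) and (5), $\|d_j\|\le\|G(x_j)\|/\lambda_j$. Hence $\|G(x_j)\|\le e^{t_j}$, which proves (11) if $t_k<N_0$.

Otherwise let $p$ be the first index with $N:=t_p\ge N_0$. It suffices to prove

$$\|G(x_p)\|\le e^{-c^2N/6}.\tag{12}$$

Indeed, we can then rescale and repeat from $x_p$. Only the last, incomplete stretch contributes the factor $2$.

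For $j<p$ we have $\|x_j-x_0\|\le2t_j<2N_0$, so $\frac12\le\|G(x_j)\|\le2$. By (10), $1/\lambda_j\le h_0\le N_0$, and therefore $N\le2N_0$.

Let $x(t)$ be the piecewise linear path with $x(t_j)=x_j$. On $[t_j,t_{j+1})$ its velocity is $-g(t)$, where $g(t)=\xi_j^{\mathrm T}w_j$ and $\|g(t)\|\le2$. We include $t=N$ in the last interval. The path has diameter at most $2N\le R$, and

$$\|g(t)-\xi_j^{\mathrm T}w\|\le\|G(x_j)-w\|+\|d_j\|\le2N.\tag{13}$$

B₂ applies to the matrix $\bar\xi=N^{-1}\sum_{j<p}\xi_j/\lambda_j$. Hence

$$\|x(N)-x(0)\|\ge N(\|\bar\xi^{\mathrm T}w\|-2N)\ge\gamma N,\qquad\gamma:=0.9c.$$

Take $\ell,u$ from Lemma 2 and compose them with the path. The resulting functions have Lipschitz constants $2$ and $6$. On $[t_j,t_{j+1})$ let $a(t)$ be the vector that Lemma 2 gives for $(x_j,\xi_j)$, and apply that lemma with $y=x(s)$. Replacing $x_j$ by $x(t)$, a move of at most $2h_0$, costs at most $4h_0+12h_0+12\eta_0h_0\le17h_0$. Replacing $\xi_j^{\mathrm T}w$ by $g(t)$ costs at most $4N|s-t|$ by (13). Thus (6) holds with

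$$h=17h_0,\qquad\eta=4N+12\eta_0\le c^2/50\le\gamma^2/24.$$

Moreover, $h/N\le34000\kappa^2e^{-60\kappa}\le e^{-49\kappa}\le e^{-43/\gamma}$. Lemma 3 gives $w^{\mathrm T}(G(x_p)-w)\le-c^2N/5$. Since $\|G(x_p)-w\|\le2N$,

$$\|G(x_p)\|^2\le1-\tfrac25c^2N+4N^2\le1-\tfrac13c^2N.$$

This proves (12). The last assertion follows from Remark 1 and Lemma 1. □

**Theorem 2** *Let B₁–B₃ hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1 from any $x_0$.*

*(a) For all large $k$ we have $\|G(x_k)\|\le3\tau$, where $\tau=L\max\{e^{30\kappa}/\sqrt m,\ e^{60\kappa}/(mR)\}$.*

*(b) Let all $f_i,z_i$ be semismooth at $x^*$. There is $m_0$, independent of $x_0$ and $M$, such that $x_k\to x^*$ superlinearly whenever $m\ge m_0$. The rate is quadratic if the data are strongly semismooth at $x^*$.*

*(c) If the multipliers are instead chosen as $\mu_k=\sqrt{k+1}$, then the conclusions of (b) hold under the same semismoothness assumptions, with no parameter to choose.*

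*Proof:* (a) We use only $\mu_k\ge m$ and $\sum1/\mu_k=\infty$. Condition (10) holds at every index with $\|G(x_k)\|\ge\tau$. If all indices were of this kind, (11) would bound the residuals. Then $\sum1/\lambda_k=\infty$, and (11) would force the residuals to zero, a contradiction. So some residual is below $\tau$.

By (5), one step changes the residual by at most $L/(2\sqrt m)\le\tau/2$. Every later run of indices with residual at least $\tau$ therefore starts with a residual of at most $3\tau/2$. By Theorem 1 the residual stays at most $3\tau$ throughout the run.

(b) Put $e_k=x_k-x^*$ and $\varrho_k=G(x_k)-\xi_ke_k$. By (2), $e_{k+1}=(\xi_k^{\mathrm T}\xi_k+\lambda_kI)^{-1}(\lambda_ke_k-\xi_k^{\mathrm T}\varrho_k)$, so

$$\|e_{k+1}\|\le\frac{\lambda_k\|e_k\|+L\|\varrho_k\|}{\lambda_k+c^2}.\tag{14}$$

For $x$ near $x^*$, every function selected at $x$ vanishes at $x^*$. Hence $\varrho_k=o(\|e_k\|)$ by (i). There is thus $r>0$, depending only on the problem, such that $\|e_k\|\le r$ implies

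$$\|e_{k+1}\|\le\Big(1-\frac{c^2}{2(\lambda_k+c^2)}\Big)\|e_k\|.\tag{15}$$

Choose $m_0$ so that $3\tau\le cr$ for $m\ge m_0$. By (a) and Lemma 1, eventually $\|e_k\|\le r$. The $\lambda_k$ are bounded, so $e_k\to0$ by (15). Then $\lambda_k=O(\|e_k\|^2)$, and (14) gives both rates.

(c) Apply the proof of (a) from an index after which $\mu_k\ge m_0$. Then (15) eventually holds with $\lambda_k=O(\sqrt k)$, so $\|e_k\|=O(e^{-\beta\sqrt k})$ for some $\beta>0$. Consequently $\lambda_k\le L^2\mu_k\|e_k\|^2=o(\|e_k\|)$, and (14) again gives the rates. □

**Remark 2** We have not used Theorem 1 of Ref. 1, because a local error bound alone does not give the rate stated there. Take $n=2$ and $f_i=z_i=|s|+2|t|$, where $x=(s,t)$. On the cone $s>0$, $|t|\le s/2$, choose $\xi\in V(x)$ with two equal rows $v=(1,\pm2)$. The LM step moves $x$ part of the way to its projection onto $v^\perp$. That projection lies in the cone and has first coordinate at least $3s/5$. Hence $s_k\ge(3/5)^ks_0$ for all positive parameters $\lambda_k$.

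## CYCLING EXAMPLES

In place of numerical tests, we construct problems which show that the exponential in (10) is necessary.

**Theorem 3** *There is an absolute constant $C$ with the following property. For every $\lambda\ge C$ there is an LCP with a lower triangular P-matrix, with $L\le C$ and $\kappa\le C\log\lambda$, on which (2) with $\lambda_k\equiv\lambda$ has a periodic orbit. On this orbit $\|G\|$ is a positive constant, and the orbit attracts all nearby starting points.*

Cycles generated by a symmetry also appear in Ref. 2 and, for the heavy ball method, in Ref. 17. Our orbit consists of about $\log\lambda$ rotating planar variables, each turning roughly three times as fast as the previous one. The fastest is kept moving by overshooting kinks. Other kinks act as gears, which pass this motion down to the slowest.

*Proof:* **Step 1: the form of the problem.** The variables are $\zeta=(\zeta_0,\dots,\zeta_J)\in\mathbb C^{J+1}=\mathbb R^{2J+2}$ and several blocks. A block consists of a finite set $\Omega$, two variables $y,v\in\mathbb R^\Omega$, a real affine map $\psi(\zeta)\in\mathbb R^\Omega$ and a real linear map $\phi(\zeta)\in\mathbb R^\Omega$. We write $\langle\cdot\rangle$ for the average over $\Omega$ and use the norm $\langle y^2\rangle^{1/2}$. Dividing by $|\Omega|^{1/2}$ gives Euclidean coordinates and commutes with the minimum.

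For $0<\varepsilon\le1$ and $K>0$ put

$$F=(\zeta,\ y+\psi(\zeta),\ \varepsilon v+y-\phi(\zeta)),\qquad Z=(\zeta+K\mathbf 1,\ y,\ v+K\mathbf 1),$$

where $\mathbf 1$ is a vector of ones in real coordinates and the last two entries are repeated for each block. After a translation of the variables, this is an LCP with a lower triangular matrix whose diagonal entries are $1$ and $\varepsilon$. This is a P-matrix. If the linear parts of all the $\psi$ and $\phi$ together have norm $O(1)$, block forward substitution in (3) gives

$$L=O(1),\qquad\kappa=O(1/\varepsilon).\tag{16}$$

On any given bounded set, and for $K$ large enough,

$$G=(\zeta,\ y+\min\{0,\psi(\zeta)\},\ \varepsilon v+y-\phi(\zeta)),\tag{17}$$

with no ties in the first and third entries. It is therefore enough to find a periodic orbit for (17) on which no component of any $\psi$ vanishes.

**Step 2: the equations of a rotating orbit.** Each $\Omega$ will carry a translation, which induces an orthogonal shift operator $S$ on $\mathbb R^\Omega$. Let $U$ multiply $\zeta_j$ by $e^{i\omega_j}$ and apply $S$ to each $y$ and $v$. Our maps will satisfy $\psi(U\zeta)=S\psi(\zeta)$ and $\phi(U\zeta)=S\phi(\zeta)$, so (17) commutes with $U$. If one LM step takes $x_0$ to $Ux_0$, then $x_k=U^kx_0$ for all $k$.

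Let $\zeta_j=r_j>0$ at $x_0$. Write $\psi,\phi$ for the values at $x_0$, and let $\chi$ be the indicator of $\{\psi<0\}$. Let $y,v$ denote the block variables at $Ux_0$, so that they equal $S^{-1}y,S^{-1}v$ at $x_0$. The linearized residuals of a block are

$$w=y+\chi S\psi,\qquad w'=\varepsilon v+y-S\phi.$$

With $\mathcal D=\lambda(I-S^{-1})$, the block components of (4) read $\mathcal Dy+w+w'=0$ and $\mathcal Dv+\varepsilon w'=0$. Define

$$\mathcal H=\mathcal D(\mathcal D+\varepsilon^2I)^{-1},\qquad\mathcal R=(I+\mathcal D+\mathcal H)^{-1}.$$

These operators are functions of $S$, hence normal. The eigenvalues of $\mathcal D$ and $\mathcal H$ have nonnegative real parts. So both inverses exist, and $\mathcal H$, $\mathcal R$ and $I-\mathcal R$ have norm at most $1$.

The second block equation determines $v$ from $y$ and gives $w'=\mathcal H(y-S\phi)$. The first then gives $y=\mathcal R(\mathcal HS\phi-\chi S\psi)$. Thus the block equations are uniquely solvable, with

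$$w=\mathcal R\mathcal HS\phi+(I-\mathcal R)(\chi S\psi),\qquad w'=\mathcal H(w-S\phi-\chi S\psi).\tag{18}$$

It remains to satisfy the $\zeta_j$ components of (4):

$$r_j\big(\lambda(e^{i\omega_j}-1)+e^{i\omega_j}\big)+\sum_{\rm blocks}\langle w\chi\nabla_j\psi-w'\nabla_j\phi\rangle=0,\qquad0\le j\le J.\tag{19}$$

Here $\nabla_j$ is the real gradient written as a complex number, so that $\nabla_j\operatorname{Re}(e\zeta_j)=\bar e$.

**Step 3: the parameters and the coupling blocks.** For $0<\delta\le1$ and large $J$, put

$$N=\frac{3^{J+2}-1}2,\qquad\omega_0=\frac{2\pi}N,\qquad\omega_{j+1}=3\omega_j+\omega_0,\qquad\rho=\frac\delta{\sqrt J},\qquad\varepsilon=\rho^2,\qquad\lambda=\frac\varepsilon{\omega_0}.$$

Then $\omega_j=\frac12(3^{j+1}-1)\omega_0$ and $\omega_{J+1}=2\pi$. Put $\rho_j=3^{-j}\rho$, $r_0=1$, and $r_j=\rho_j$ for $1\le j\le J$. We take $J$ so large that $\omega_0\le\varepsilon$. All constants in $O(\cdot)$ are absolute, and in particular independent of $\delta$ and $J$.

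On an eigenvector of $S$ with eigenvalue $e^{i\omega_0}$, the eigenvalue of $\mathcal D$ has modulus in $[\varepsilon/2,\varepsilon]$. On such a vector, therefore,

$$S=1+O(\varepsilon),\qquad\mathcal H=1+O(\varepsilon),\qquad\mathcal R=\tfrac12+O(\varepsilon).\tag{20}$$

Let $N'$ be a multiple of $4N$, and let $\Theta$ be the set of angles $(2\pi/N')(\mathbb Z+\frac12)$ modulo $2\pi$. For $0\le j\le J$, block $j$ has $\Omega=\Theta^2$ and the translation

$$(\alpha,\beta)\mapsto\big(\alpha+\tfrac12(\omega_{j+1}+\omega_j),\ \beta+\tfrac12(\omega_{j+1}-\omega_j)\big).$$

The functions $e_-=e^{i(\alpha-\beta)}$, $e_+=e^{i(\alpha+\beta)}$ and $e_0=e^{i(4\beta-2\alpha)}$ are eigenvectors of $S$, with eigenvalues $e^{i\omega_j}$, $e^{i\omega_{j+1}}$ and $e^{i\omega_0}$. With $a_j\in\mathbb C$ to be chosen, set

$$\psi(\zeta)=\rho_j\operatorname{Re}\Big(e_-\frac{\zeta_j}{r_j}+e_+\frac{\zeta_{j+1}}{r_{j+1}}\Big),\qquad\phi(\zeta)=\operatorname{Re}(a_je_0\zeta_0).$$

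For $j=J$, the quotient $\zeta_{J+1}/r_{J+1}$ means the constant $1$. The required symmetry holds in that case too, since $\omega_{J+1}=2\pi$.

At $x_0$ we have $\psi=2\rho_j\cos\alpha\cos\beta$, which has no zero on $\Theta^2$, and $\chi=\frac12(1-\operatorname{sign}\cos\alpha\,\operatorname{sign}\cos\beta)$. By (20), $\mathcal R\mathcal HS\phi=\operatorname{Re}(\nu_je_0)$, where $\nu_j$ is $a_j$ times a fixed factor $\frac12+O(\varepsilon)$. We may thus choose $\nu_j=p_j+iq_j$ freely in place of $a_j$.

Let $s_l$ be the average of $\operatorname{sign}(\cos\alpha)e^{il\alpha}$ over $\Theta$. It is real, and $s_{-l}=s_l$. As $N'\to\infty$, $(s_1,s_3,s_5)\to\frac2\pi(1,-\frac13,\frac15)$. Expanding the products gives, for $\nu=p+iq$,

$$\begin{aligned}\langle\operatorname{Re}(\nu e_0)\chi\bar e_-\rangle&=-\tfrac14(s_3s_5\nu+s_1s_3\bar\nu)=\gamma_1p-i\gamma_2q,\\ \langle\operatorname{Re}(\nu e_0)\chi\bar e_+\rangle&=-\tfrac14(s_3^2\nu+s_1s_5\bar\nu)=-\gamma_3p+i\gamma_4q,\end{aligned}\tag{21}$$

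where the real numbers $\gamma_1,\dots,\gamma_4$ tend to $18,12,14,4$ times $1/(45\pi^2)$. Fix $N'$ so large that each is within relative error $\varepsilon^2$ of its limit.

**Step 4: the equations (19) for $j\ge1$.** Only blocks $j$ and $j-1$ contribute, with $\nabla_j\psi=\bar e_-$ and $\nabla_j\psi=3\bar e_+$ respectively. By (18) and (21), the equation takes the form

$$\gamma_1p_j-3\gamma_3p_{j-1}-i(\gamma_2q_j-3\gamma_4q_{j-1})=\sigma_j.\tag{22}$$

The number $\sigma_j$ collects the first term of (19) and the terms coming from $(I-\mathcal R)(\chi S\psi)$. It does not depend on any $\nu_l$, and

$$|\sigma_j|=O(\rho_j(1+\lambda\omega_j))=O(\rho(3^{-j}+\varepsilon)).$$

Since $J\varepsilon\le1$, we have $\sum_j|\sigma_j|=O(\rho)$.

Solve the real parts of (22) backwards from $p_J=0$. As $0<\gamma_1/(3\gamma_3)<1$, all $p_j$ are $O(\rho)$. Solve the imaginary parts forwards from any $q_0$ with $|q_0|\le J^{-1/2}$. As $3\gamma_4/\gamma_2=1+O(\varepsilon^2)$, we obtain

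$$\nu_j=iq_0+O(\rho),\qquad|a_j|=O(J^{-1/2}),\qquad0\le j\le J.\tag{23}$$

These numbers depend continuously on $q_0$.

**Step 5: the equation (19) for $j=0$.** Its first term is $1+O(\varepsilon)$. By (18), (21) and (23), the map $\psi$ of block $0$ contributes $-i\gamma_2\rho q_0+O(\rho^2)$. The map $\phi$ of block $j$ contributes $-\bar a_j\langle w'\bar e_0\rangle$. By (18) and (20), this equals

$$\tfrac14|a_j|^2+\bar\nu_j\langle\chi(S\psi)\bar e_0\rangle+O(\varepsilon/J).$$

We have $S\psi-\psi=O(\rho_j\omega_{j+1})=O(\rho\varepsilon)$. The number $\langle\chi\psi\bar e_0\rangle$ is real by the symmetry $(\alpha,\beta)\mapsto(-\alpha,-\beta)$, and it equals $(\gamma_1-\gamma_3)\rho_j$ by (21) with $\nu=1$. So the contribution is

$$\tfrac14|a_j|^2-i(\gamma_1-\gamma_3)\rho_jq_0+O(\rho\rho_j+\varepsilon/J).$$

The terms found so far add up to

$$\Sigma(q_0)=1+\tfrac14\sum_j|a_j|^2-i\gamma_*\rho q_0+O(\varepsilon),\tag{24}$$

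where $\gamma_*=\gamma_2+(\gamma_1-\gamma_3)\sum_{j=0}^J3^{-j}\ge\gamma_2$. For large $J$, we have $\frac12\le\operatorname{Re}\Sigma=O(1)$.

**Step 6: a block that cancels the real part.** The last block has $\Omega=\omega_0\mathbb Z$ modulo $2\pi$ and the translation $\alpha\mapsto\alpha+\omega_0$. For $t>0$ set

$$\phi(\zeta)=\sqrt t\operatorname{Re}(e^{i\alpha}\zeta_0),\qquad\psi(\zeta)=100\sqrt t\,\big(\cos\tfrac1{10}-\operatorname{Re}(e^{i\alpha}\zeta_0)\big).$$

At $x_0$, the function $\psi$ has no zero on $\Omega$, since $\pi$ is irrational, and $\chi$ is the indicator of $|\alpha|<\frac1{10}$. The block affects (19) only for $j=0$. There it adds $t\Pi$, where $\Pi=-\langle(100\chi w+w')e^{-i\alpha}\rangle$ is computed for $t=1$.

Let $t=1$ and $u=\phi+\chi\psi-\langle\chi\psi\rangle$. Both $\mathcal H$ and $I-\mathcal R$ annihilate constants. On functions of mean zero, all eigenvalues of $\mathcal D$ have modulus at least $\varepsilon/2$, so $\mathcal H=I+O(\varepsilon)$ there. The function $\chi\psi=\min\{0,\psi\}$ is $100$-Lipschitzian in $\alpha$, so $\mathcal D(\chi\psi)=O(\varepsilon)$. Also $S\psi-\psi$ and $S\phi-\phi$ are $O(\varepsilon)$. From the identity $I-\mathcal R=\frac12I+\frac12\mathcal R(\mathcal D+\mathcal H-I)$ and (18) we obtain, in norm,

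$$w=\tfrac12u+O(\varepsilon),\qquad w'=-\tfrac12u+O(\varepsilon).$$

Since $u$ and $\chi$ are even,

$$\Pi=\tfrac12\langle u\cos\alpha\rangle-50\langle\chi u\cos\alpha\rangle+O(\varepsilon).$$

Here $\langle u\cos\alpha\rangle=\frac12+\langle\chi\psi\cos\alpha\rangle\le\frac12$. Where $\chi=1$, we have $\cos\alpha\ge0.995$ and $\psi\ge-\frac12$, so $u\cos\alpha\ge0.49$. Finally, $\langle\chi\rangle\to1/(10\pi)$ as $J\to\infty$. Hence, for large $J$,

$$\operatorname{Re}\Pi\le-\tfrac13,\qquad\operatorname{Im}\Pi=O(\varepsilon).\tag{25}$$

**Step 7: conclusion.** The one remaining equation is $\Sigma(q_0)+t\Pi=0$. Its real part holds for $t=-\operatorname{Re}\Sigma(q_0)/\operatorname{Re}\Pi$. This value is positive, is $O(1)$, and is continuous in $q_0$. By (24) and (25), the imaginary part is then $-\gamma_*\rho q_0+O(\varepsilon)$. At $q_0=\pm J^{-1/2}$ it equals

$$\big(\mp\gamma_*\delta+O(\delta^2)\big)/J.$$

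There is an absolute $\delta_0\in(0,1]$ such that these two values have opposite signs for all $\delta\in[\delta_0/2,\delta_0]$ and all large $J$. The intermediate value theorem gives a $q_0$ for which all the equations (19) hold.

The orbit $x_k=U^kx_0$ is periodic because $U^{2N}=I$. Its residual norm is constant and at least $r_0=1$. There are no ties on the orbit, so near each $x_k$ the iteration is affine, with linear part $\lambda(\xi_k^{\mathrm T}\xi_k+\lambda I)^{-1}$ of norm less than $1$. The orbit is therefore attracting.

In block $j$, the linear part of $\psi(\zeta)$ has norm at most $|\zeta_j|+3|\zeta_{j+1}|$, the second term being absent for $j=J$. Also $\sum_j|a_j|^2+t=O(1)$. Hence (16) applies and gives $L=O(1)$ and $\kappa=O(J)$.

Finally, $\lambda=\delta^2N/(2\pi J)$. As $\delta$ ranges over $[\delta_0/2,\delta_0]$, this value ranges over an interval whose endpoints have ratio $4$. Increasing $J$ by one multiplies $N/J$ by less than $4$. So every large $\lambda$ occurs, with $J=O(\log\lambda)$. □

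**Corollary 1** *Let $\Lambda(\bar\kappa)$ be the infimum of the numbers $\Lambda>0$ such that, on every P-matrix LCP with $\kappa\le\bar\kappa$, iteration (2) converges from every starting point for every constant parameter $\lambda\ge\Lambda L^2$. For all large $\bar\kappa$,*

$$e^{\bar\kappa/(2C)}\le\Lambda(\bar\kappa)\le e^{60\bar\kappa}.$$

*Moreover, for any $0<m\le M$ there is such an LCP on which Algorithm 1, started at a suitable point with $\mu_0=M$, cycles with $\|G(x_k)\|\ge e^{\bar\kappa/(4C)}L/\sqrt M$ for all $k$.*

*Proof:* The upper bound is Theorem 1. For the lower bound, apply Theorem 3 with $\lambda=e^{\bar\kappa/C}$. Then $\kappa\le\bar\kappa$ and $\lambda/L^2\ge\lambda/C^2\ge e^{\bar\kappa/(2C)}$.

Multiplying $b$ and $x_0$ by a positive number multiplies the whole orbit by that number. We can therefore arrange that $M\|G(x_k)\|^2=\lambda$. The residual norm is constant, so the ratio in Step 3 of Algorithm 1 is zero and $\mu_k=M$ for all $k$. Thus Algorithm 1 follows the periodic orbit. □

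Taking $m=M$ shows that, for P-matrix LCPs, the bound in Theorem 2(a) is also sharp up to the constant in the exponent.

## CONCLUSIONS

Damping alone makes the full-step LM method globally convergent on P-matrix LCPs, with a threshold and a linear rate that do not depend on the dimension. In the worst case the threshold is exponential in the condition number, even for triangular matrices. Under B₁–B₃ and semismoothness at the solution, the choice $\lambda_k=\sqrt{k+1}\,\|G(x_k)\|^2$ gives global and superlinear convergence without knowledge of any constant.

The constant $60$ has not been optimized and is not a practical recommendation. The matrices in Theorem 3 are nonsymmetric, and their dimension grows with $\lambda$. We have not determined the threshold in a fixed dimension or for symmetric positive definite matrices.
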